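# Gaussian process optimization with failures: fewer Monte Carlo draws, faster convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected feasible improvement algorithm of Bachoc, Helbert and Picheny for simulators that may crash. Its convergence proof uses the exact probability of non-failure, while its implementation averages over $N$ draws of a latent Gaussian vector. We ask what this substitution does to the optimization. We first show that the implemented algorithm converges almost surely for every $N$, even $N=1$. We then show that the substitution accelerates it. For Matérn processes of smoothness greater than 2, a fixed $N$ gives a regret at most $\exp(-n^\theta)$ after $n$ simulations. This holds for every $N$ if the constraint is inactive at the maximizer, and for every large enough $N$ in general. With the exact probability, or with $N\gg n^{2/d}\log n$ in dimension $d$, only polylogarithmically many simulations succeed whenever a crash region exists. The regret then decreases at best polynomially, unless the maximizer is a vertex of the domain.

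## 1 Introduction

Bayesian optimization maximizes an expensive function by modeling it as a Gaussian process and choosing each evaluation with an acquisition function, most often the expected improvement (EI) [13]. Under *crash constraints*, the simulator returns no value on an unknown part of the domain. Bachoc, Helbert and Picheny [2] model that part as the set where a second Gaussian process is non-positive. They condition this process on its observed signs and multiply EI by the resulting probability of non-failure. They prove that maximizing this *expected feasible improvement* (EFI) finds the constrained maximum almost surely.

The probability of non-failure has no known closed form. Algorithm 1 of [2] estimates it from $N$ draws of the latent values, and reuses these draws over the whole domain. The convergence theorem of [2] does not cover this estimate. How large should $N$ be?

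Existing analyses treat such an approximation as an error that must vanish: see [5] for approximate maximizers and [3] for Monte Carlo acquisition functions. Polynomial rates are known for EI [7], and for constrained EI with observed constraint values [17]. Under crash constraints, [12] gives regret bounds for an upper confidence bound algorithm when the maximizer is interior to the feasible set. Without failures, a branch and bound method converges almost exponentially [10]. To our knowledge, no rate faster than polynomial was known for EFI under crash constraints. The closest precedent for our conclusion concerns finitely many noisy alternatives, where EI allocates its evaluations very unevenly [16] and randomization corrects this [15]. Posterior draws are also known to speed up the learning of noiseless classifiers [11].

We make two contributions. First, convergence needs no condition on $N$. Second, the rate depends on $N$ in an unexpected direction. It is stretched exponential for moderate $N$, even when the maximizer lies on the unknown crash boundary. It is at best polynomial once $N$ is large enough to resolve the small probabilities of non-failure.

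Section 2 describes the algorithm. Section 3 gives the convergence result and Section 4 the rates. Section 5 concludes, and Appendix A contains the proofs.

## 2 Expected feasible improvement with finitely many draws

### 2.1 Model

Let $Y$ and $Z$ be independent Gaussian processes on $\mathcal D=[0,1]^d$, with continuous paths and known distributions. A simulation at $x$ returns $Y(x)$ if $Z(x)>0$ and crashes otherwise. Let $S_n$ be the set of successful points among $X_1,\dots,X_n$. On the event $\Omega_+=\{\max Z>0\}$, define
$$M^*=\sup_{Z(x)>0}Y(x),\qquad M_n=\max_{x\in S_n}Y(x),\qquad R_n=M^*-M_n .$$

Let $\mathcal F_n$ be generated by the first $n$ observations and the draws used to select them. Write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on $\mathcal F_n$. The draws depend only on past observations and independent randomness. Hence, as in [2, Lemmas 3 and 4], $Y$ and $Z$ are independent under $\mathbb P_n$, with $Y$ conditioned on its values on $S_n$ and $Z$ on its signs at $X_1,\dots,X_n$.

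Let $m_n^Y$ and $\sigma_n^Y$ be the conditional mean and standard deviation of $Y$. Set
$$\pi_n(x)=\mathbb P_n(Z(x)>0),\qquad \mathrm{EI}_n(x)=\mathbb E_n(Y(x)-M_n)^+ .$$
Before the first success we use the convention $\mathrm{EI}_n\equiv1$.

### 2.2 Sequential design

Let $\mathbf Z_n=(Z(X_1),\dots,Z(X_n))$. Given $\mathbf Z_n=z$, the variable $Z(x)$ is Gaussian with mean $m_n^Z(x,z)$ and standard deviation $\sigma_n^Z(x)$. Let $p_n(x,z)$ be the probability that it is positive. Fix $X_1$ and a deterministic sequence $(N_n)$.

**Algorithm 1** (from [2]). *At step $n$:*

1. *Draw $z^{(1)},\dots,z^{(N_n)}$ independently from the distribution of $\mathbf Z_n$ under $\mathbb P_n$.*
2. *Set $\hat\pi_n(x)=N_n^{-1}\sum_i p_n(x,z^{(i)})$.*
3. *Simulate at a measurably chosen maximizer $X_{n+1}$ of $\hat\pi_n\,\mathrm{EI}_n$.*

We allow $N_n=\infty$, meaning $\hat\pi_n=\pi_n$. The criterion is continuous in $x$, and we denote its maximum by
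$$\alpha_n=\hat\pi_n(X_{n+1})\,\mathrm{EI}_n(X_{n+1}).$$

## 3 Convergence

**Theorem 1.** *Assume that the reproducing kernel Hilbert space (RKHS) of $Z$ contains all $C^\infty$ functions on $\mathcal D$. Then, for every sequence $(N_n)$, $R_n\to0$ a.s. on $\Omega_+$.*

The assumption holds when $Z$ is stationary with a spectral density bounded below by an inverse polynomial. This is also the usual sufficient condition for the no-empty-ball property used in [2]. Only continuity is required of $Y$, and $\hat\pi_n-\pi_n$ is not required to vanish.

## 4 Convergence rates

From now on, $Y$ and $Z$ have constant means and Matérn covariances, each isotropic or tensorized, with smoothness $\nu_Y,\nu_Z>2$. This includes the tensorized Matérn $5/2$ model of the experiments in [2]. The paths are then $C^2$. Almost surely on $\Omega_+$, $Y$ has a unique maximizer $x^*$ on $\{Z\ge0\}$ (Lemma 4).

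### 4.1 Few draws

**Theorem 2.** *There is $\theta>0$, depending only on $d,\nu_Y,\nu_Z$, with the following property. Assume that $1\le N_n\le n^\theta$ for large $n$. Then, a.s. on $\Omega_+$, for all large $n$:*

1. *$|S_n|\ge n^\theta$.*
2. *If $Z(x^*)>0$, then $R_n\le\exp(-n^\theta)$.*
3. *If moreover $N_k\ge3/\theta$ for all large $k$, then $R_n\le\exp(-n^\theta)$ wherever $x^*$ lies.*

Part 3 covers maximizers on the crash boundary, on a face of $\mathcal D$, or on both.

### 4.2 Many draws

**Theorem 3.** *Assume that $N_n/(n^{2/d}\log n)\to\infty$, which includes the exact criterion. There is $C$, depending only on $d,\nu_Y,\nu_Z$, such that, a.s. on $\{\min Z<0<\max Z\}$, for all large $n$:*

1. *$|S_n|\le(\log n)^C$.*
2. *$R_n\ge n^{-C}$, unless $x^*$ is a vertex of $\mathcal D$.*

Thus any fixed $N\ge3/\theta$ reaches a small accuracy $\varepsilon$ in $O((\log(1/\varepsilon))^{1/\theta})$ simulations. In the situation of Theorem 3, with $x^*$ not a vertex, the criterion it approximates needs at least $\varepsilon^{-1/C}$, and almost all of them crash.

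### 4.3 Comparison of the two regimes

Inside the crash region $Y$ is never observed, so EI stays bounded away from zero. Signs do not reveal how negative $Z$ is there. After $n$ simulations, a small feasible island between the crashed points still has conditional probability at least of order $n^{-2/d}$. The exact criterion keeps searching for such islands.

A small sample rarely contains a draw compatible with one. The next proposition is the main step towards Theorem 2. It says that selected points are seldom very unlikely to succeed.

Call step $n$ *isolated at level $B$* if $S_n\ne\emptyset$, $N_n\le B$, $\alpha_n\ge e^{-B}$, and
$$|S_n|\le B\quad\text{or}\quad \operatorname{dist}(X_{n+1},S_n)\ge1/B .$$

**Proposition 1.** *There is $C_1$, depending only on $d$ and $\nu_Z$, with the following property. Let $B=B_T\ge\log^3T$ be deterministic. Almost surely, for large $T$, at most $2T/B+B^{C_1}$ steps $n<T$ are isolated at level $B$ and satisfy $\pi_n(X_{n+1})\le B^{-C_1}$.*

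## 5 Conclusion

The Monte Carlo step of [2] preserves convergence for any number of draws, and a moderate number improves the almost sure rate from at best polynomial to stretched exponential.

These results are asymptotic and pathwise, and do not compare expected regrets. They assume known covariance parameters, exact maximization of the criterion, and independent draws renewed at each step. The exponent $\theta$ given by the proof is small. We have not located the transition between $N_n=n^\theta$ and $N_n=n^{2/d}$, and we do not know whether Part 3 of Theorem 2 holds for $N=1$.

## A Proofs

The constants $c,C>0$ may change from line to line. Exponents are deterministic and depend only on $d,\nu_Y,\nu_Z$. The threshold in "for large $n$" may be random. Let $\mathcal F_n^+$ be generated by $\mathcal F_n$ and the draws of step $n$. The distribution of $(Y,Z)$ is the same given $\mathcal F_n^+$ as given $\mathcal F_n$.

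We use the following standard martingale facts. For any event $E$, $\inf_n\mathbb P_n(E)>0$ a.s. on $E$. If adapted events $E_n$ have conditional probabilities $q_n$ given the past, then $T^{-1}\sum_{n<T}(\mathbf 1_{E_n}-q_n)\to0$ a.s., and only finitely many $E_n$ occur on $\{\sum q_n<\infty\}$. Moreover, with probability at least $1-2e^{-B}$,
$$\sum_{n<T}\mathbf 1_{E_n}\le2\sum_{n<T}q_n+B,\qquad \sum_{n<T}q_n\le2\sum_{n<T}\mathbf 1_{E_n}+2B.\tag{1}$$
When $B=B_T\ge\log^3T$, (1) therefore holds a.s. for large $T$, even if the events depend on $T$.

### A.1 Convergence

For $\psi$ in the RKHS $\mathcal H$ of $Z$, let $\xi(\psi)$ be the associated centered Gaussian functional of $Z$. It has variance $\|\psi\|_{\mathcal H}^2$ and covariance $\psi(x)$ with $Z(x)$. The next lemma adapts the classical method of conditioning along a Cameron–Martin direction [9].

**Lemma 1.** *Fix the history up to time $n$. Let $\psi\in\mathcal H$ be non-negative, zero on $S_n$, and equal to 1 on a non-empty set $K$. For every interval $I$,*
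$$\mathbb P_n\Big(\sup_KZ\in I\Big)\le|I|\,\big(\|\psi\|_{\mathcal H}+\mathbb E_n|\xi(\psi)|\big).$$

*Proof.* Write $Z=Z^\perp+t\psi/\|\psi\|_{\mathcal H}$, where $t=\xi(\psi)/\|\psi\|_{\mathcal H}$. Under the prior, $t$ is standard Gaussian and independent of $Z^\perp$. Given $Z^\perp$, the observed signs only impose $t\le b$ for some $b\in(-\infty,\infty]$.

The conditional density of $t$ is at most 1 if $b\ge0$. If $b<0$, it is at most $\phi(b)/\Phi(b)=\mathbb E_n(|t|\mid Z^\perp)$, where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. Since $\sup_KZ=\sup_KZ^\perp+t/\|\psi\|_{\mathcal H}$, the bound follows. □

*Proof of Theorem 1.* Let $\omega_Y,\omega_Z$ be the moduli of continuity of $Y,Z$. We first show that, a.s.,
$$\{n:\alpha_n\ge\varepsilon\}\text{ has density zero for every }\varepsilon>0.\tag{2}$$

Fix $\varepsilon'>0$ and a ball $U$. Take a smooth $\psi\ge0$ equal to 1 on $U$ and to 0 outside the concentric ball $2U$. Consider the steps at which
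$$X_{n+1}\in U,\qquad S_n\cap2U=\emptyset,\qquad\hat\pi_n(X_{n+1})\ge\varepsilon'.\tag{3}$$
Fix $\delta,t>0$. By compactness, at all but finitely many of these steps, $X_{n+1}$ is within $t$ of an earlier point of $U$. In that case $p_n(X_{n+1},z)\le v_n(z)$, where
$$v_n(z)=\mathbf 1\Big\{\max_{i\le n:\,X_i\in U}z_i\ge-\delta\Big\}+\mathbb P_n(\omega_Z(t)\ge\delta\mid\mathbf Z_n=z).$$
On $\{S_n\cap2U=\emptyset\}$, Lemma 1 and Markov's inequality show that the average of $v_n$ over the draws reaches $\varepsilon'$ with conditional probability at most
$$\big[\delta(\|\psi\|_{\mathcal H}+\mathbb E_n|\xi(\psi)|)+\mathbb P_n(\omega_Z(t)\ge\delta)\big]/\varepsilon'.$$
Let $n\to\infty$ using martingale convergence, then $t\to0$, then $\delta\to0$. The steps (3) thus have density zero. Almost surely, this holds for all rational $U$ and $\varepsilon'$.

Now $\mathrm{EI}_n\le1+2\mathbb E_n\|Y\|_\infty$, which is bounded in $n$. Also $\mathrm{EI}_n\le\mathbb E_n\omega_Y(\eta)$ within distance $\eta$ of $S_n$, and $\lim_{\eta\to0}\lim_n\mathbb E_n\omega_Y(\eta)=0$. So there are random $\eta,\varepsilon'>0$ such that, for large $n$, $\alpha_n\ge\varepsilon$ implies $\operatorname{dist}(X_{n+1},S_n)>\eta$ and $\hat\pi_n(X_{n+1})\ge\varepsilon'$. Covering $\mathcal D$ by finitely many balls of radius less than $\eta/3$ gives (2).

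Next fix $x$. Let $M_\infty=\lim M_n$, equal to $-\infty$ if no simulation succeeds, and let $W=\min(1,(Y(x)-M_\infty)^+)$. Then $\mathrm{EI}_n(x)\ge\mathbb E_nW$. Almost surely on $\{Z(x)>0,\,W>0\}$, both $\pi_n(x)$ and $\mathbb E_nW$ have positive limits. Since $\hat\pi_n(x)\in[0,1]$ has conditional mean $\pi_n(x)$,
$$\mathbb P_n\big(\hat\pi_n(x)\ge\pi_n(x)/2\big)\ge\pi_n(x)/2.\tag{4}$$
On that event, $\alpha_n$ is therefore bounded away from zero on a set of positive lower density. By (2), the event is null. We conclude by letting $x$ range over a countable dense set. □

### A.2 Estimates for Matérn processes

Let $V$ be $Y$ or $Z$, with smoothness $\nu$. For a cube $Q$ of side $r$, let $\Pi_Q=\Pi_1\cdots\Pi_d$ be tensor Lagrange interpolation of degree $\ell=\lceil\nu\rceil$ at equispaced nodes.

On each coordinate line, $V$ has spectral density at most $C(1+|\omega|)^{-2\nu-1}$. The univariate interpolation error for $e^{i\omega t}$ is at most $C\min(1,|r\omega|^{\ell+1})$. Since $\mathrm{Id}-\Pi_Q=\sum_j\Pi_1\cdots\Pi_{j-1}(\mathrm{Id}-\Pi_j)$, we obtain
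$$\mathbb E\,(V(x)-\Pi_QV(x))^2\le Cr^{2\nu},\qquad x\in Q.\tag{5}$$

The next lemma is a local form of a known counting bound; see [18, Lemma 1] and the references there.

**Lemma 2.** *Let $x_1,\dots,x_q$ lie in a cube of side $r$. If each $V(x_i)$ has conditional standard deviation at least $s$ given its predecessors, then*
$$q\le C(1+rs^{-1/\nu})^d\log(2+1/s).$$

*Proof.* Split the cube into $C(1+rs^{-1/\nu})^d$ cubes on which the bound (5) is at most $s^2/4$. Let $k=(\ell+1)^d$, and suppose that one of them contains $q'\ge2k$ points. The corresponding covariance matrix has determinant at least $s^{2q'}$. Its eigenvalues are at most $Cq'$. Those after the $k$ largest sum to at most $q's^2/4$, because $\Pi_Q$ has rank $k$. Hence $s^{2q'}\le(Cq')^k(s^2/2)^{q'-k}$, which gives $q'\le C\log(2+1/s)$. □

Up to equivalence of norms, the RKHS of $V$ is $H^{\nu+d/2}(\mathcal D)$ in the isotropic case and the tensor power of $H^{\nu+1/2}([0,1])$ in the tensorized case. A product of fixed smooth compactly supported functions, rescaled to width $t\le1$, has norm at most $Ct^{-\nu}$ and $Ct^{-d\nu}$ respectively. Testing against such functions vanishing on $S_n\ne\emptyset$ gives
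$$\sigma_n^Y(x)\ge c\operatorname{dist}(x,S_n)^{d\nu_Y},\qquad \operatorname{var}(\partial_iY(x)\mid\mathcal F_n)^{1/2}\ge c\operatorname{dist}(x,S_n)^{d\nu_Y}.\tag{6}$$

Fix a smooth $\chi\ge0$ equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. For a closed dyadic cube $Q\subset\mathcal D$ with center $y$ and side $r$, define
$$\psi_{Q,0}(x)=\prod_i\chi\big((x_i-y_i)/r^{1/d}\big).$$
For $1\le j\le d$, let $\psi_{Q,j}(x)$ be $\chi((x_j-y_j)/r)$ if $Z$ is tensorized, and $\prod_i\chi((x_i-y_i)/r)$ if $Z$ is isotropic. These $d+1$ functions equal 1 on $Q$ and have $\mathcal H$-norm at most $Cr^{-\nu_Z}$.

Call $Q$ *free* at time $n$ if one of them vanishes on $S_n$. From their supports we get:

- **(F1)** If $x\in Q$ and $\operatorname{dist}(x,S_n)\ge2\sqrt d\,r^{1/d}$, then $Q$ is free.
- **(F2)** At most $(2|S_n|)^d$ dyadic cubes of any given side are not free.

Let $\Lambda\ge1$ be the smallest number that bounds $|Y|$, $|Z|$ and the norms of their gradients and Hessians on $\mathcal D$, and such that, for all dyadic $Q$ of side $r=2^{-k}$ and all $j$,
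$$\sup_Q|Z-\Pi_QZ|\le\Lambda(k+1)r^{\nu_Z},\qquad|\xi(\psi_{Q,j})|\le\Lambda(k+1)r^{-\nu_Z}.\tag{7}$$

This number is a.s. finite. Indeed, $Z-\Pi_QZ$ has Lipschitz constant at most $C\|Z\|_{C^1}/r$ on $Q$, so it suffices to control it on a grid of mesh $r^{1+\nu_Z}$. After normalization, generation $k$ then involves $2^{O(k)}$ centered Gaussian variables of bounded variance, and the Borel–Cantelli lemma applies.

By Fernique's theorem, $\mathbb Ee^\Lambda<\infty$. The martingale $\Gamma_n=\mathbb E_ne^\Lambda$ is therefore a.s. bounded. It dominates $\mathbb E_n\Lambda$ and $\mathbb E_n\Lambda^2$, and
$$\mathbb P_n(\Lambda>B)\le\Gamma_ne^{-B},\qquad\mathrm{EI}_n(x)\le\Gamma_n\operatorname{dist}(x,S_n).\tag{8}$$

### A.3 Selected points are seldom very unlikely to succeed

The sign constraints are convex. Hence any finite vector of values and derivatives of $(Y,Z)$ has a log-concave distribution under $\mathbb P_n$. The next lemma is a crude log-concave version of the bounds on the "wet part" of a convex body [4].

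**Lemma 3.** *For a log-concave distribution on $\mathbb R^k$, the union of all closed half-spaces of probability at most $p$ has probability at most $C_kp^{1/(2k+1)}$.*

*Proof.* Restricting to the affine hull and changing coordinates, we may assume an isotropic density $f$. Then $f\le C$ everywhere and $f\ge c$ on the ball of center 0 and radius $c$, with constants depending only on $k$ [14, Theorem 5.14].

For small $s$, let $L=\{f\ge s^{k+1}\}$. Splitting at radius $1/s$ and using Chebyshev's inequality shows that $L$ has probability at least $1-Cs$. Log-concavity gives $f((1-s)y)\ge(c/C)^sf(y)$, so $(1-s)L$ also has probability at least $1-Cs$.

Log-concavity also gives $f\ge s^{k+1}$ within distance $cs$ of $(1-s)L$. So every half-space meeting $(1-s)L$ has probability at least $cs^{2k+1}$. Take $s=Cp^{1/(2k+1)}$ with $C$ large. If this $s$ is not small, the claim is trivial. □

*Proof of Proposition 1.* Write $\nu=\nu_Z$. For large $T$, we have $\Gamma_n\le B$ for all $n$. By (8), an isolated step then satisfies
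$$\operatorname{dist}(X_{n+1},S_n)\ge e^{-2B},\qquad\hat\pi_n(X_{n+1})\ge e^{-2B}.\tag{9}$$

*Step 1: few cubes are involved.* Let $\mathcal W_n$ consist of the free dyadic cubes of side at least $B^{-2d}/2$. When $1\le|S_n|\le B$, add the maximal free dyadic cubes of side at least $e^{-3dB}/2$. By (F1) and (9), at an isolated step $X_{n+1}$ lies in a cube of $\mathcal W_n$.

A maximal free cube is $\mathcal D$ or has a non-free parent. There are $O(B)$ generations, and $S_n$ takes at most $B$ values with $1\le|S_n|\le B$. By (F2), the family $\bigcup_n\mathcal W_n$ has at most $B^{C_0}$ members, where $C_0$ depends only on $d$.

*Step 2: on a free cube, all unlikely points fail with a margin.* Work on $\{\Gamma_n\le B\}$. Let $\delta=B^{-C_0-5}$, and let $p$ be a negative power of $B$, chosen below. For $Q\in\mathcal W_n$ of side $r=2^{-k}$, set $K_Q=\{x\in Q:\pi_n(x)\le p\}$. We claim that
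$$\mathbb P_n\Big(\sup_{K_Q}Z\ge-\delta r^\nu\Big)\le CB^{-C_0-3}.\tag{10}$$
Since $k\le CB$, Lemma 1 and (7) show that this supremum lies in $[-\delta r^\nu,3\delta r^\nu]$ with probability at most $CB^2\delta$.

Let $l$ be the least integer $l\ge0$ with $B(k+l+1)2^{-l\nu}\le\delta$. Divide $Q$ into $2^{ld}\le B^C$ dyadic cubes $Q'$. On $\{\Lambda\le B\}$ we have $|Z-\Pi_{Q'}Z|\le\delta r^\nu$ on each $Q'$.

For $x\in K_Q\cap Q'$, the event $\{\Pi_{Q'}Z(x)\ge2\delta r^\nu\}$ is a half-space for the values of $Z$ at the $(\ell+1)^d$ nodes of $Q'$. Its probability is at most $p+Be^{-B}\le2p$. By Lemma 3, for some $\gamma=\gamma(d,\nu)>0$,
$$\mathbb P_n\Big(\sup_{K_Q}Z>3\delta r^\nu\Big)\le CB^Cp^\gamma+Be^{-B}.$$
Taking for $p$ a sufficiently negative power of $B$ proves (10).

*Step 3: the draws inherit the margin.* Call $z$ *bad* if $m_n^Z(x,z)\ge-\delta r^\nu$ for some $Q\in\mathcal W_n$, of side $r$, and some $x\in K_Q$. Given $\mathbf Z_n=z$, that point satisfies $Z(x)\ge-\delta r^\nu$ with probability at least $1/2$. By (10), a draw is bad with probability at most $CB^{-3}$.

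When $N_n\le B$ and $\Gamma_n\le B$, step $n$ therefore has a bad draw with probability at most $1/B$. By (1), at most $2T/B+B$ isolated steps have a bad draw.

By Lemma 2, each cube $Q$ of Step 1 receives at most $CB(B/\delta)^{d/\nu}$ points $X_{n+1}$ with $\sigma_n^Z(X_{n+1})\ge\delta r^\nu/B$. This accounts for at most $B^C$ steps in total.

Consider any other isolated step, with $X_{n+1}\in Q\in\mathcal W_n$. By (9), some draw $z$ has $p_n(X_{n+1},z)\ge e^{-2B}$. Hence
$$m_n^Z(X_{n+1},z)\ge-B\sigma_n^Z(X_{n+1})\ge-\delta r^\nu .$$
Since $z$ is not bad, $X_{n+1}\notin K_Q$, that is, $\pi_n(X_{n+1})>p$. □

### A.4 Comparing the criterion with the regret

At a point $x\in\mathcal A=\{Z\ge0\}$, write
$$a=\nabla Y(x),\quad b=\nabla Z(x),\quad u=Z(x),\quad w_{ij}=a_ib_j-a_jb_i,\quad s_i=\min(x_i,1-x_i).$$
The gain available by moving one or two coordinates is measured by
$$G(x)=\max\Big\{\max_i|a_i|\min(|a_i|,s_i,u),\ \max_{i\ne j}|w_{ij}|\min(|w_{ij}|,s_i,s_j)\Big\}.\tag{11}$$

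**Lemma 4.** *Almost surely on $\Omega_+$, there are $x^*\in\mathcal A$ with $Y(x^*)=M^*$ and $\kappa>0$ such that:*

1. *$M^*-Y(x)\ge\kappa|x-x^*|^2$ for all $x\in\mathcal A$.*
2. *$G(x)\ge\kappa(M^*-Y(x))$ for all $x\in\mathcal A$ near $x^*$.*

*Proof.* Consider an open face of $\mathcal D$, of any dimension, with set of free coordinates $J$, and let $j\notin J$. Almost surely, none of the following systems has a solution on that face:

- (a) $Z=0$ and $\nabla_JZ=0$;
- (b) $Z=0$ and $\nabla_JY=0$;
- (c) $\nabla_{J\cup\{j\}}Y=0$;
- (d) $Z=0$ and $\nabla_{J\cup\{j\}}(Y+\lambda Z)=0$ for some $\lambda\in\mathbb R$.

Indeed, a $C^1$ random map from an open subset of $\mathbb R^k$ to $\mathbb R^{k+1}$, with locally bounded marginal densities, a.s. has no zero [1, Proposition 6.11]. By (a), $\mathcal A$ is the closure of $\{Z>0\}$.

For Part 1 we use a genericity argument familiar in convex optimization [6]. The function $F(p)=\max_{x\in\mathcal A}(Y(x)+p\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $p$ there is $L>0$ with
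$$F(p+q)\le F(p)+q\cdot\nabla F(p)+L|q|^2\quad\text{for all }q.$$
Taking $q=(x-\nabla F(p))/(2L)$ gives $Y(x)+p\cdot x\le F(p)-|x-\nabla F(p)|^2/(4L)$ on $\mathcal A$. Linear functions belong to the RKHS of $Y$, and $Y$ is independent of $\mathcal A$. The theorems of Fubini and Cameron–Martin therefore give this property a.s. at $p=0$.

For Part 2, let $J$ be the set of free coordinates of $x^*$, and let $\bar s=\sum_{j\notin J}s_j$. We write $\lesssim$ for inequalities that hold near $x^*$ up to a random constant.

Suppose that $Z(x^*)>0$. Then $\nabla_JY(x^*)=0$, and the Hessian in the coordinates $J$ is negative definite by Part 1. Thus $|x-x^*|\lesssim|a_J|+\bar s$, and
$$M^*-Y(x)\lesssim|x-x^*|^2+\bar s\lesssim|a_J|^2+\bar s.$$
Near $x^*$, the one-coordinate term of (11) equals $a_i^2$ for $i\in J$. For $j\notin J$ it equals $|a_j|s_j\gtrsim s_j$, by (c). This proves Part 2 in this case.

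Suppose now that $Z(x^*)=0$. By (a), $b_i(x^*)\ne0$ for some $i\in J$. There is a multiplier $\lambda$ such that $\mathcal L=Y+\lambda Z$ satisfies $\nabla_J\mathcal L(x^*)=0$. By (b), $\lambda\ne0$, so $a_i(x^*)\ne0$. We have $w_{ij}=b_j\partial_i\mathcal L-b_i\partial_j\mathcal L$. At $x^*$, this vanishes for $j\in J$ and, by (d), does not vanish for $j\notin J$.

On the face, the map $(Z,(w_{ij})_{j\in J\setminus\{i\}})$ has an injective derivative at $x^*$. To see this, let $H$ be the Hessian of $\mathcal L$ on the face. A vector $v$ in the kernel is orthogonal to $b_J$, while $Hv$ is parallel to $b_J$. So $v^\top Hv=0$. If $v\ne0$, Part 1 along a curve in $\{Z=0\}$ tangent to $v$ gives $v^\top Hv<0$, a contradiction.

Hence $|x-x^*|\lesssim u+\sum_{j\in J}|w_{ij}|+\bar s$, and
$$M^*-Y(x)=\mathcal L(x^*)-\mathcal L(x)+\lambda u\lesssim u+\sum_{j\in J}w_{ij}^2+\bar s.$$
Near $x^*$, the terms of (11) include $|a_i|u\gtrsim u$, the terms $w_{ij}^2$ for $j\in J\setminus\{i\}$, and $|w_{ij}|s_j\gtrsim s_j$ for $j\notin J$. □

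For $S_n\ne\emptyset$, let $\hat x_n$ be the best successful point. Write $\|W\|_n=(\mathbb E_n|W|^2)^{1/2}$. Define $\rho_n$ by evaluating (11) at $\hat x_n$, with $|a_i|$, $u$ and $|w_{ij}|$ replaced by their norms $\|\cdot\|_n$. Call step $n$ *efficient at level $B$* if $S_n\ne\emptyset$ and $\alpha_n\ge B^{-25}\rho_n$. This event belongs to $\mathcal F_n^+$.

**Lemma 5.**

1. *Almost surely on $\Omega_+$, for large $n$, if step $n$ is efficient at a level $B\ge\log^3n$, then $\alpha_n\ge B^{-28}R_n$.*
2. *Let $B$ exceed a deterministic constant. On $\{S_n\ne\emptyset,\ \Gamma_n\le B\}$, step $n$ fails to be efficient at level $B$ with conditional probability at most $(8/B)^{N_n/2}$.*

*Proof.* If $W$ is a non-zero polynomial of degree at most 2 in a log-concave vector, then [8, Theorems 7 and 8] give
$$\mathbb P(|W|>t\|W\|_{L^2})\le Ce^{-c\sqrt t},\qquad\mathbb P(|W|<t\|W\|_{L^2})\le C\sqrt t.\tag{12}$$
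Apply the first bound under $\mathbb P_n$ with $t=\log^3n$. By the Borel–Cantelli lemma, $G(\hat x_n)\le\rho_n\log^6n$ for large $n$. By Theorem 1 and Lemma 4, $\hat x_n\to x^*$ and eventually $R_n\le\rho_n\log^7n$. This gives Part 1.

For Part 2, assume $\rho_n>0$. We construct an $\mathcal F_n$-measurable probability measure $\beta$ on $\mathcal D$ such that, with $\mathbb P_n$-probability at least $1-1/B$,
$$\beta\{x:Z(x)>0,\ Y(x)\ge M_n+B^{-13}\rho_n\}\ge B^{-11}.\tag{13}$$

*Case 1: $\rho_n=\|a_i\|_nt_0$, with $t_0=\min(\|a_i\|_n,s_i,\|u\|_n)$.* By (8) and (12), with probability at least $1-1/B$,
$$\Lambda\le B,\qquad |a_i|\ge B^{-3}\|a_i\|_n,\qquad u\ge B^{-3}\|u\|_n.$$
Let $\tau=B^{-5}t_0$, and let $\beta$ be uniform on the two points obtained from $\hat x_n$ by adding $\pm\tau$ to coordinate $i$. At both points, $Z\ge u-B\tau>0$. At one of them, $Y-M_n\ge|a_i|\tau-B\tau^2\ge B^{-9}\rho_n$.

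*Case 2: $\rho_n=\|w_{ij}\|_nt_0$, with $t_0=\min(\|w_{ij}\|_n,s_i,s_j)$.* Restrict $a$ and $b$ to the coordinate plane $(i,j)$. Set
$$\tilde a=a/\|a\|_n,\qquad\tilde b=b/\|b\|_n,\qquad\mu=\|\det(\tilde a,\tilde b)\|_n=\frac{\|w_{ij}\|_n}{\|a\|_n\|b\|_n}.$$
Choose orthonormal coordinates in the plane with $\mathbb E_n\tilde a_1\tilde a_2=0$ and $\mathbb E_n\tilde a_1^2\ge1/2$. By conditional independence,
$$\mu^2=\mathbb E_n\tilde a_1^2\,\mathbb E_n\tilde b_2^2+\mathbb E_n\tilde a_2^2\,\mathbb E_n\tilde b_1^2.$$
Hence $\mu\le1$, $\mathbb E_n\tilde a_2^2\le\mu^2$ and $\mathbb E_n\tilde b_2^2\le2\mu^2$. The matrix
$$L=\begin{pmatrix}\tilde a_1&\tilde a_2/\mu\\ \tilde b_1&\tilde b_2/\mu\end{pmatrix}$$
therefore satisfies $\mathbb E_n\|L\|_{\rm op}^2\le5$ and $\|\det L\|_n=1$. By (8) and (12), with probability at least $1-1/B$, we have $\Lambda\le B$, $\|L\|_{\rm op}\le B$ and $|\det L|\ge B^{-3}$.

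On this event, the image of the unit disc under $L$ contains the disc of radius $B^{-4}$ and has area at most $\pi B^2$. So, for $v$ uniform in the unit disc, both coordinates of $Lv$ exceed $B^{-4}/2$ with probability at least $cB^{-10}$.

Let $\tau=B^{-7}t_0$ and $h=\tau(\mu v_1,v_2)$. Let $\beta$ be the distribution of $\hat x_n+h$, which lies in $\mathcal D$. We have $(\tilde a\cdot h,\tilde b\cdot h)^\top=\tau\mu Lv$ and $\|a\|_n,\|b\|_n\le B$. For the above values of $v$, both $a\cdot h$ and $b\cdot h$ are thus at least $\tau\|w_{ij}\|_nB^{-5}/2$.

The Taylor remainders are at most $B\tau^2\le\tau\|w_{ij}\|_nB^{-6}$. Both $Y$ and $Z$ therefore increase by at least $\tau\|w_{ij}\|_nB^{-6}=B^{-13}\rho_n$. This proves (13).

*Passing to the draws.* By Markov's inequality, outside a set of values $z$ of probability at most $2/B$, the event (13) has probability at least $1/2$ given $\mathbf Z_n=z$. For such $z$,
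$$\int p_n(x,z)\mathrm{EI}_n(x)\,\beta(dx)=\mathbb E_n\Big[\int\mathbf 1_{Z>0}(Y-M_n)^+d\beta\ \Big|\ \mathbf Z_n=z\Big]\ge B^{-24}\rho_n/2.$$
At least half of the draws are of this kind, except with probability at most $2^{N_n}(2/B)^{N_n/2}$. Then $\alpha_n\ge B^{-24}\rho_n/4\ge B^{-25}\rho_n$. If $N_n=\infty$, we integrate over $z$ instead. □

**Lemma 6.** *Let $B=B_T\ge\log^3T$ be deterministic, and let $C_2=16d+31$. Almost surely on $\Omega_+$, for large $T$, at most $B^{C_2}$ successful steps $n<T$ satisfy $\alpha_n\ge\max(B^{-28}R_n,e^{-2B})$.*

*Proof.* Write $X=X_{n+1}$, $m=m_n^Y(X)$, $\sigma=\sigma_n^Y(X)$ and $I=\mathrm{EI}_n(X)\ge\alpha_n$. Given $\mathcal F_n^+$, $Y(X)$ is Gaussian. So, for large $T$, $|Y(X)-m|\le B\sigma$ for all $n<T$. Consequently
$$I\le(m-M_n)^++\sigma\le(Y(X)-M_n)^++2B\sigma.$$

If $\sigma\le I/(4B)$, the step improves $M_n$ by at least $I/2$. Then $R_n\ge e^{-2B}/2$ and $R_{n+1}\le(1-B^{-28}/2)R_n$. Since $R_n\le2\Lambda$, this happens at most $B^{30}$ times.

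Otherwise $e^{-3B}\le\sigma\le C$ and $R_n\le4B^{29}\sigma$. Also $m\ge M_n-B\sigma$, since otherwise $I\le\sigma\phi(B)<e^{-2B}$. Hence $M^*-Y(X)\le B^{30}\sigma$.

By Lemma 4, the points with $\sigma\in[s,2s)$ lie within $B^{16}\sqrt s$ of $x^*$. They are successes, so Lemma 2 applies to $Y$. As $\nu_Y>2$, their number is at most
$$CB\,(1+B^{16}s^{1/2-1/\nu_Y})^d\le CB^{16d+1}.$$
There are $O(B)$ dyadic values of $s$. □

### A.5 Few draws

*Proof of Theorem 2.* Let $C_3=\max(C_2+1,2\nu_Y+1)$, and choose $\theta>0$ with $\theta(C_2+C_1C_3)<1$. Set
$$B=T^\theta,\qquad B'=B^{C_3},\qquad p=(B')^{-C_1}.$$
Then $B^{C_2}/p=o(T)$. By Proposition 1,
$$\#\{n<T:\text{step $n$ is isolated at level }B',\ \pi_n(X_{n+1})\le p\}=o(T).\tag{14}$$
In the rest of this proof, $c$ and $C$ may be random.

*Part 1.* Choose a dyadic cube $U$ on which $Z>0$. There are countably many such choices, and $\inf_n\mathbb P_n(\min_UZ>0)>0$. Let $y_n$ maximize the distance to $S_n$ over $U$. By (4), $\hat\pi_n(y_n)\ge c$ on a set of steps of positive lower density.

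Suppose that $|S_T|\le B$ for a large $T$. For $n<T$, we then have $\operatorname{dist}(y_n,S_n)\ge cB^{-1/d}$. After the first success, (6) gives $\sigma_n^Y(y_n)\ge cB^{-\nu_Y}$. Since $|m_n^Y-M_n|\le2\Gamma_n$, it follows that $\mathrm{EI}_n(y_n)\ge\exp(-CB^{2\nu_Y})$.

So at least $cT$ steps are isolated at level $B'$. By (14), $\sum_{n<T}\pi_n(X_{n+1})\ge cTp$. By (1), this sum is at most $4B$. This is impossible for large $T$.

*Parts 2 and 3.* Suppose that $R_T>e^{-B}$ for a large $T$. We discard a finite random number of initial steps, not depending on $T$. By Lemma 5 and (1), only $o(T)$ steps before $T$ fail to be efficient at level $B$. Each efficient step satisfies
$$\alpha_n\ge B^{-28}R_n\ge e^{-2B}\ge e^{-B'}.$$

By Lemma 6, at most $B^{C_2}$ efficient steps succeed. Given $\mathcal F_n^+$, step $n$ succeeds with probability $\pi_n(X_{n+1})$. So (1) shows that at most $5B^{C_2}/p=o(T)$ efficient steps have $\pi_n(X_{n+1})>p$.

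It remains to show that every efficient step that crashes is isolated at level $B'$. Together with (14), this gives the contradiction $T=o(T)$.

Under the assumption of Part 3, $\sum_n(8n^{-\theta})^{N_n/2}$ has a convergent tail. By Lemma 5, every large step $n$ is efficient at level $n^\theta$, hence at level $B$ if $n<T$. Thus $|S_T|\le C+B^{C_2}\le B'$, as required.

Under the assumption of Part 2, all crashes lie at distance at least $c$ from $x^*$. Suppose that a crash $X=X_{n+1}$ lies within $1/B$ of some $y\in S_n$. By Lemma 4 and Theorem 1, $Y(y)\le M_n-c$. Moreover $|m_n^Y(X)-Y(y)|$ and $\sigma_n^Y(X)$ are at most $\Gamma_n/B$. Hence
$$\alpha_n\le\mathrm{EI}_n(X)\le e^{-cB^2}<e^{-2B},$$
and the step is not efficient. Efficient crashes are therefore at distance at least $1/B\ge1/B'$ from $S_n$. □

### A.6 Many draws

*Proof of Theorem 3.* We first show that
$$\alpha_n\ge n^{-4}\quad\text{for large }n.\tag{15}$$

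Fix an open ball $U$ with $2U\subset\mathcal D$, and a smooth $g\ge0$ that is positive exactly on $U$. Let $\mathcal V\subset\mathcal H$ be spanned by $g,x_1g,\dots,x_dg$. Under the prior, $Z=Z^\perp+\zeta$, where $\zeta$ is standard Gaussian in $\mathcal V$ and independent of $Z^\perp$. For an integer $L$, let
$$E=\{Z\le-1/L\text{ on }2U,\ \|Z\|_{C^2}\le L,\ \|\zeta\|_{\mathcal H}\le L\}.$$
Countably many such events cover $\{\min Z<0\}$, so we may work on $E$. Multiplicative constants may now depend on $U$ and $L$.

Let $z$ be a path in $E$ that has the observed signs. Set $f=z/g$ on $U$ and $F(p)=\max_{x\in U}(f(x)+p\cdot x)$. Since $f\le-1/(Lg)$, for $|p|\le1$ the maximizers $x_p$ lie in a compact subset of $U$ that does not depend on $z$, and $|F(p)|\le C$. So there is $c_0>0$, independent of $z$, such that
$$f(y)+p\cdot y\ge F(p)-|y-x_p|^2/c_0\qquad\text{for }|y-x_p|\le c_0.\tag{16}$$
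Taking $y=x_p\pm c_0q/2$ gives, for $|p|,|q|\le1$,
$$F(p+q)+F(p-q)\ge2F(p)+c_0|q|^2/2.$$

For each $X_i\in U$, the function $\Delta_i(p)=F(p)-f(X_i)-p\cdot X_i$ is non-negative and satisfies the same inequality. Thus $\{|p|\le1:\Delta_i(p)\le h^2\}$ has diameter at most $Ch$. Take $h=cn^{-1/d}$ with $c$ small. Then at least half of the unit ball consists of vectors $p$ with $\Delta_i(p)>h^2$ for all $i\le n$ with $X_i\in U$.

For such $p$ and for $t\in[h^2/2,h^2]$, consider the path
$$x\mapsto z(x)+g(x)\,(p\cdot x-F(p)+t).$$
Its value at $X_i\in U$ is $g(X_i)(t-\Delta_i(p))<0$, so it has the observed signs. By (16), it belongs to the event $I_n$ that the path is positive on some ball of radius $ch$ in $U$.

These perturbations form a bounded subset of $\mathcal V$ of volume at least $ch^2$. Consider any fiber $Z^\perp+\mathcal V$ that contains a path of $E$ with the observed signs. On it, the paths of $I_n$ with these signs thus have Gaussian measure at least $ch^2$. Integrating over $Z^\perp$ and normalizing gives
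$$\mathbb P_n(I_n)\ge cn^{-2/d}\,\mathbb P_n(E).$$
Almost surely on $E$, the right-hand side is at least $c'n^{-2/d}$, for a random $c'>0$.

Let $v(z)=\mathbb P_n(I_n\mid\mathbf Z_n=z)\in[0,1]$. By Chernoff's bound, its average over the draws is at least $\mathbb P_n(I_n)/2$, except with conditional probability at most $\exp(-N_n\mathbb P_n(I_n)/8)$. These probabilities are summable on $E$, by the assumption on $N_n$.

Since $\int_Up_n(x,z)\,dx\ge ch^dv(z)$, we eventually have $\sup_U\hat\pi_n\ge c''n^{-1-2/d}$ for a random $c''>0$. No success lies in $2U$. So (6) and the boundedness of $\Gamma_n$ show that $\mathrm{EI}_n$ is bounded away from zero on $U$. This proves (15).

*Part 1.* By Lemma 5 and the Borel–Cantelli lemma, every large step $n$ is efficient at level $\log^3n$. With (15), all steps $n<T$ beyond a fixed random index satisfy the condition of Lemma 6 for $B=\log^3T$. Hence $|S_T|\le O(1)+(\log T)^{3C_2}$.

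*Part 2.* By (8) and (15), eventually $\operatorname{dist}(X_{n+1},S_n)\ge n^{-5}$, $S_n\neq\emptyset$ and $\Gamma_n\le n$. On this $\mathcal F_n^+$-measurable event, (F1) places $X_{n+1}$ in a free cube of side at least $n^{-C}$. Lemma 1 and (7) then bound the conditional density of $Z(X_{n+1})$ by $n^C$. By (6), the same holds for each $\partial_iY(X_{n+1})$.

By the Borel–Cantelli lemma, for a larger $C$,
$$|Z(X_n)|\ge n^{-C},\qquad|\partial_iY(X_n)|\ge n^{-C}$$
for all $i$ and all large $n$. At the finitely many earlier points, these variables are a.s. non-zero, because their conditional distributions have no atoms. So both bounds hold at $\hat x_n$ for large $n$.

If $x^*$ is not a vertex, some coordinate $i$ of $\hat x_n$ stays away from 0 and 1. Move it by $t=n^{-C-1}$ in the direction in which $Y$ increases. At the new point, $Z\ge n^{-C}-\Lambda t>0$. Therefore
$$R_n\ge tn^{-C}-\Lambda t^2\ge n^{-2C-2}$$
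for large $n$. □
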